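\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newenvironment{pf}[1]{\par\medskip\noindent{\em Proof of #1}. }{\hfill$\square$\par\medskip}
\newcommand{\rem}[1]{\par\medskip\noindent\textbf{Remark #1}. }
\begin{document}

\begin{center}
{\large\sc Frequency polygons for spatial processes: the optimal $\rho$-mixing
condition and approximation in total variation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
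\end{center}

\begin{abstract}
El Machkouri (2013) proved that the frequency polygon of a stationary random field on
$\Z^d$, observed on arbitrary finite regions, is asymptotically normal when
$\sum_m m^{d-1}\rho_{1,\infty}(m)<\infty$. We show that
$\sum_m m^{d/2-1}\rho_{1,\infty}(m)<\infty$ is enough. This condition is optimal: every
monotone rate that violates it admits a counterexample, whatever the bin widths. We also
strengthen the conclusion, for $\rho$-mixing and for $\alpha$-mixing fields. The bin
counts which determine the estimator are close in total variation to independent Poisson
variables, uniformly over all finite regions. Under polynomial $\rho$-mixing we find the
worst-case order of this distance up to a logarithm.\\[2mm]
{\em AMS Subject Classifications}: 62G07, 60F05, 60G60.\\
{\em Key words and phrases:} frequency polygon, random fields, maximal correlation,
central limit theorem, total variation, Stein--Chen method.
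\end{abstract}

\section{Introduction and notations}
Interpolating a histogram linearly between the centres of its bins gives the frequency
polygon, whose statistical theory goes back to Scott \cite{Scott}. Carbon \cite{Carbon}
studied it for mixing fields on $\Z^d$, and Carbon, Francq and Tran \cite{CFT} obtained a
central limit theorem on rectangles. El Machkouri \cite[Theorem 1]{EM} removed the
restrictions on the shape of the region and reduced those on the bin width to the
minimal ones. Besides local conditions on the laws of $X_0$ and $(X_0,X_j)$, he assumes
\begin{equation}\label{old}
\sum_{m\geq1}m^{2d-1}\alpha_{1,\infty}(m)<\infty\qquad\text{or}\qquad
\sum_{m\geq1}m^{d-1}\rho_{1,\infty}(m)<\infty .
\end{equation}
We know of no later paper that weakens the second condition in this setting. For kernel
estimators, Bradley \cite{Br83} and Tone \cite{Tone} allow slower decay on intervals and
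rectangles, but for maximal correlations between two large sets of sites, which
$\rho_{1,\infty}$ does not control. For $d=1$, weights $m^{-1/2}$ are familiar from the
martingale approximations of McLeish \cite{McL}, Maxwell and Woodroofe \cite{MW} and, for
triangular arrays, Merlev\`ede, Peligrad and Utev \cite{MPU}. These use the order of the
line and give weak convergence.

Here we determine the exact condition on $\rho_{1,\infty}$ in every dimension. The
critical decay is $m^{-d/2}$ instead of $m^{-d}$. Under this condition we prove a Poisson
approximation in total variation which is uniform in the region, and asymptotic normality
is a corollary.

We use the Stein--Chen method \cite{Chen}. Two obstacles stand in the way of a uniform
bound. First, in the usual local estimate (Arratia, Goldstein and Gordon \cite{AGG}; see
Schuhmacher \cite{Sch} for $\rho$-mixing point processes) the long-range term grows with
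the region. We avoid this by removing the other sites in successive layers, as
Tikhomirov \cite{Tik} and Dedecker \cite{Ded} do for normal approximation. Our layers are
dyadic shells, centred and estimated in $\mathbb{L}^2$, which is the origin of the
exponent $d/2$. Second, Barbour's multivariate Stein factor \cite{Bar} contains the
logarithm of the mean, and this logarithm cannot be deleted (see R\"ollin \cite{Rol}). We
replace it by the logarithm of the inverse error, by combining a weak type $(1,1)$
inequality with positivity. This device comes from Allard's strong constancy lemma
\cite{All}, in the form used by De Philippis and Rindler \cite{DR}; Bate and Weigt
\cite{BW} give a quantitative version of their argument.

\medskip
Let $(X_i)_{i\in\Z^d}$ be a stationary real random field with marginal density $f$. We
write $|i|$ for the maximum norm of a vector, $|i|_1$ for its $\ell^1$ norm and
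$|\Lambda|$ for the cardinality of a finite set. For $\sigma$-algebras $\mathcal U$ and
$\mathcal V$, let $\alpha(\mathcal U,\mathcal V)$ be the supremum of
$|\P(A\cap B)-\P(A)\P(B)|$ over $A\in\mathcal U$, $B\in\mathcal V$, and let
$\rho(\mathcal U,\mathcal V)$ be the supremum of the correlations between elements of
$\mathbb L^2(\mathcal U)$ and $\mathbb L^2(\mathcal V)$. With
$\G_{i,m}=\sigma(X_j:|j-i|\geq m)$, the coefficients in (\ref{old}) are
$$
\alpha_{1,\infty}(m)=\alpha(\sigma(X_0),\G_{0,m}),\qquad
\rho_{1,\infty}(m)=\rho(\sigma(X_0),\G_{0,m}).
$$
Let $b_n>0$ tend to zero and let $\Lambda_n$ be nonempty finite subsets of $\Z^d$. Put
$I_{n,k}=[(k-1)b_n,kb_n)$ and $\nu_{n,k}=\sum_{i\in\Lambda_n}\ind{X_i\in I_{n,k}}$. For
$x\in\R$, let $k=k_n(x)$ be the integer such that $k-\frac12\leq x/b_n<k+\frac12$, and let
$a=a_n(x)=\frac12+k-x/b_n$. When $f(x)>0$, the normalized frequency polygon of \cite{EM} is
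$$
f_n(x)=\frac{a\,\nu_{n,k}+(1-a)\,\nu_{n,k+1}}{|\Lambda_n|\,b_n\,\sigma_n(x)},\qquad
\sigma_n^2(x)=\big(a^2+(1-a)^2\big)f(x).
$$
We fix distinct points $x_1,\dots,x_r$ and set
$$
T_n=(|\Lambda_n|b_n)^{1/2}\big(f_n(x_l)-\E f_n(x_l)\big)_{1\leq l\leq r}.
$$
This vector involves the bins $A_{n,2l-1}=I_{n,k_n(x_l)}$ and $A_{n,2l}=I_{n,k_n(x_l)+1}$,
$1\leq l\leq r$. They are disjoint for large $n$, and $A_n$ denotes their union. For a
finite set $\Lambda$, let
$W_n(\Lambda)=(\sum_{i\in\Lambda}\ind{X_i\in A_{n,s}})_{1\leq s\leq2r}$, and let
$\Pi_n(\Lambda)$ have independent Poisson coordinates with the same means. Writing
$\tv(U,V)=\sup_B|\P(U\in B)-\P(V\in B)|$, we define
$$
D_n=\sup_{\Lambda\subset\Z^d\text{ finite}}\tv\big(W_n(\Lambda),\Pi_n(\Lambda)\big).
$$
Section 2 contains the statements, all of which are proved in Section 3.

\section{Main results}
The following conditions will be used.
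\begin{itemize}
\item[\textbf{(A0)}] Each $x_l$ is a Lebesgue point of $f$, and $f(x_l)>0$.
\item[\textbf{(A2)}] $|\Lambda_n|b_n\to\infty$.
\item[\textbf{(A3)}] $\sup_{j\neq0}\P(X_0\in A_n,X_j\in A_n)=O(b_n^2)$.
\item[\textbf{(B3)}] $\P(X_0\in A_n,X_j\in A_n)=o(b_n)$ for each $j\neq0$.
\end{itemize}
\rem{1} Condition \textbf{(A0)} holds at continuity points where $f>0$. It replaces the
differentiability assumption (A1) of \cite{EM}. The other three conditions are those of
\cite{EM}, written for the bins to which they are applied there.

\medskip
We begin with a nonasymptotic bound. Let $B_1,\dots,B_q$ be disjoint Borel sets with
union $B$, and put $p_s=\P(X_0\in B_s)$ and $p=\P(X_0\in B)>0$. For integers $m,M\geq1$ let
\begin{align*}
\delta(m)&=p^{-1/2}\max_s\big\|\P(X_0\in B_s\,|\,\G_{0,m})-p_s\big\|_2,\\
\Delta(M)&=M^dp+\frac1p\sum_{0<|j|<M}\P(X_0\in B,X_j\in B)
+\sum_{k\geq0}(2^kM)^{d/2}\delta(2^kM).
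\end{align*}
\begin{Prop}\label{bound}
Suppose that $\min_sp_s\geq c_0p$ with $c_0>0$, and that $\Delta(M)\leq\eps\leq1/2$ for
some $M$. Let $\Lambda\subset\Z^d$ be finite, let
$W=(\sum_{i\in\Lambda}\ind{X_i\in B_s})_{s\leq q}$, and let $\Pi$ have independent Poisson
coordinates with means $|\Lambda|p_s$. Then
$$
\tv(W,\Pi)\leq\kappa\,\eps\log(1/\eps),
$$
where $\kappa$ depends only on $d$, $q$ and $c_0$.
\end{Prop}
From this we derive the principal theorem of the paper.
\begin{Th}\label{main}
Suppose that \textbf{\emph{(A0)}} holds, together with either
\begin{itemize}
\item[$i)$] \textbf{\emph{(A3)}} and $m^{2d}\alpha_{1,\infty}(m)\to0$, or
\item[$ii)$] \textbf{\emph{(B3)}} and
\begin{equation}\label{new}
\sum_{m\geq1}m^{d/2-1}\rho_{1,\infty}(m)<\infty.
\end{equation}
\end{itemize}
Then $D_n\to0$, and $|\Lambda_n|b_n\V(f_n(x_l))\to1$ for each $l$. If
\textbf{\emph{(A2)}} also holds, then $T_n$ converges in law to
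$\mathcal N(0,\mathrm{Id})$.
\end{Th}
\rem{2} Since the mixing coefficients are nonincreasing, Theorem \ref{main} contains both
cases of Theorem 1 in \cite{EM}. For $\rho_{1,\infty}(m)=O(m^{-\theta})$ it requires
$\theta>d/2$ instead of $\theta>d$. In case $i)$ the gain in the rate is slight, and for
$d=1$ conditions of this order are known for kernel estimators \cite{BMP,DM}. The main
improvement in that case is the conclusion $D_n\to0$. As this conclusion also holds for
i.i.d.\ fields, the law of $(f_n(x_l))_{l\leq r}$ is within $o(1)$ in total variation of
its law under independent sampling from $f$, for any regions and any $b_n\to0$. In
particular, if $|\Lambda_n|b_n\to t<\infty$, the counts converge to independent Poisson
variables with means $tf(x_l)$.

\medskip
The next two results show that neither hypothesis in $ii)$ can be relaxed. The series
condition is optimal even for the central limit theorem alone, and even on cubes.
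\begin{Th}\label{sharp}
Let $(R(m))_{m\geq1}$ be nonincreasing, with limit zero and
$\sum_m m^{d/2-1}R(m)=\infty$. Let $b_n\to0$ and let $\Lambda_n$ be cubes satisfying
\textbf{\emph{(A2)}}. Take $r=1$ and $x_1=0$. There is a stationary ergodic field such that
\begin{itemize}
\item[$a)$] $X_0$ is uniform on $[-1,1]$ and $(X_0,X_j)$ has a bounded density for each
$j\neq0$, so that \textbf{\emph{(A0)}} and \textbf{\emph{(B3)}} hold;
\item[$b)$] $\rho_{1,\infty}(m)\leq R(m)$ for all $m\geq1$;
\item[$c)$] a subsequence of $(T_n)$ converges in law to $\mathcal N(0,3/2)$.
\end{itemize}
There is also a stationary, nonergodic field satisfying $a)$ and $b)$ for which a
subsequence of $(T_n)$ has a non-Gaussian limit.
\end{Th}
\begin{Prop}\label{nec}
Under \textbf{\emph{(A0)}} and \emph{(\ref{new})}, $D_n\to0$ if and only if
\textbf{\emph{(B3)}} holds.
\end{Prop}
Our last result concerns the speed of convergence.
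\begin{Th}\label{rate}
Let $\theta>d/2$ and $\chi=(2\theta-d)/(2\theta+d)$.
\begin{itemize}
\item[$a)$] If \textbf{\emph{(A0)}} and \textbf{\emph{(A3)}} hold and
$\rho_{1,\infty}(m)=O(m^{-\theta})$, then $D_n=O(b_n^{\chi}\log(1/b_n))$. If moreover $f$
is Lipschitz near each $x_l$, the uniform distance between the distribution functions of
$T_n$ and $\mathcal N(0,\mathrm{Id})$ is
$$
O\big((|\Lambda_n|b_n)^{-1/2}+b_n^{\chi}\log(1/b_n)\big).
$$
\item[$b)$] For every sequence $b_n\to0$ there is a stationary ergodic field which
satisfies all the assumptions of $a)$, with $r=1$ and $x_1=0$, and for which
$\limsup_n b_n^{-\chi}D_n>0$.
\end{itemize}
\end{Th}
We do not know whether the logarithm in the bound on $D_n$ is needed.

\section{Proofs}
Constants denoted by $\kappa$ may change from line to line. We write $e_1,\dots,e_q$ for
the canonical basis of $\Z^q$ and $\N=\{0,1,\dots\}$. For $g:\Z^q\to\R$ we put
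$\nabla_sg(w)=g(w+e_s)-g(w)$ and $L(g)=\max_s\|\nabla_sg\|_\infty$.

In the first two lemmas, $Y_{i,s}=\ind{X_i\in B_s}$, $Y_i=(Y_{i,s})_{s\leq q}$, and
$\kappa$ depends only on $d$ and $q$. By stationarity and the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|\E[(Y_{i,s}-p_s)V]|\leq\sqrt p\,\delta(m)\|V\|_2
\qquad\text{for }V\in\mathbb L^2(\G_{i,m}).
\end{equation}
The definition of $\Delta(M)$ also gives
\begin{equation}\label{near}
\sum_{0<|j|<M}\big(\P(X_0\in B,X_j\in B)+p^2\big)\leq2^dp\,\Delta(M).
\end{equation}

\begin{lemma}\label{cov}
If $\Delta=\Delta(M)$ is finite, then for all $s$ and $t$,
$$
\sum_{j\neq0}|\Cov(Y_{0,s},Y_{j,t})|\leq\kappa p(\Delta+\Delta^2).
$$
\end{lemma}
\begin{pf}{Lemma \ref{cov}}
Fix $N\geq1$ and consider the finite number
$\Gamma=p^{-1}\max_{s,t}\sum_{0<|j|\leq N}|\Cov(Y_{0,s},Y_{j,t})|$. For $m\geq1$, the set
$C=\{j:m\leq|j|<2m,\ |j|\leq N\}$ has at most $(4m)^d$ points and splits into $2^d$ parts
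of diameter at most $N$. On such a part $C'$, any sum $\sum_{j\in C'}\pm Y_{j,t}$ has
variance at most $|C'|p(1+\Gamma)$. Apply (\ref{cs}) to
$V=\sum_{j\in C}\pm(Y_{j,t}-p_t)$, where the signs are those of $\Cov(Y_{0,s},Y_{j,t})$.
We get
$$
\sum_{j\in C}|\Cov(Y_{0,s},Y_{j,t})|\leq\kappa p\,m^{d/2}\delta(m)\sqrt{1+\Gamma}.
$$
Summing over $m=2^kM$, $k\geq0$, and using (\ref{near}) for $|j|<M$, we obtain
$$
\Gamma\leq2^d\Delta+\kappa\Delta\sqrt{1+\Gamma}
\leq(2^d+\kappa)\Delta+\tfrac12\kappa^2\Delta^2+\tfrac12\Gamma .
$$
This bounds $\Gamma$ as required, uniformly in $N$.
\end{pf}

\begin{lemma}\label{stein}
Suppose that $\Delta(M)\leq\eps\leq1$. Let $W=\sum_{i\in\Lambda}Y_i$,
$\lambda_s=|\Lambda|p_s$ and $\lambda=|\Lambda|p$. For every $s$ and every $g$ with
$L(g)<\infty$,
$$
\big|\E[W_sg(W)-\lambda_sg(W+e_s)]\big|\leq\kappa\eps\lambda L(g).
$$
\end{lemma}
\begin{pf}{Lemma \ref{stein}}
By homogeneity it is enough to prove the bound $\kappa\eps\lambda$ when $L(g)\leq1$. The
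formula $g(x)=\inf_{w\in\Z^q}(g(w)+|x-w|_1)$ then extends $g$ to a function on $\R^q$ which
is $1$-Lipschitz for $|\cdot|_1$. Put $W^i=W-Y_i$. As the $B_s$ are disjoint,
$Y_{i,s}g(W)=Y_{i,s}g(W^i+e_s)$. The expectation to be bounded is therefore
$$
\sum_{i\in\Lambda}\E[(Y_{i,s}-p_s)g(W^i+e_s)]
+\sum_{i\in\Lambda}p_s\E[g(W^i+e_s)-g(W+e_s)].
$$
Each term of the second sum is at most $p^2\leq\eps p$ in absolute value.

For the first sum, fix $i$. Let $S_*$ be the sum of the $Y_j$ over $j\in\Lambda$ with
$0<|j-i|<M$. Let $S_k$ be the sum over $j\in\Lambda$ with $2^kM\leq|j-i|<2^{k+1}M$. Set
$$
V_k=e_s+\sum_{0\leq l<k}\E S_l+\sum_{l\geq k}S_l,\qquad k\geq0 .
$$
Since $W^i+e_s=V_0+S_*$, inequality (\ref{near}) gives
$$
\big|\E[(Y_{i,s}-p_s)(g(W^i+e_s)-g(V_0))]\big|\leq\E[(Y_{i,s}+p_s)|S_*|_1]\leq2^d\eps p .
$$
The vectors $V_k$ and $V_{k+1}$ are $\G_{i,2^kM}$-measurable and differ by $S_k-\E S_k$.
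By Lemma \ref{cov}, $\E|S_k-\E S_k|_1^2\leq\kappa(2^kM)^dp$. Hence (\ref{cs}) yields
$$
\big|\E[(Y_{i,s}-p_s)(g(V_k)-g(V_{k+1}))]\big|\leq\kappa p\,(2^kM)^{d/2}\delta(2^kM).
$$
For large $k$ the vector $V_k$ is deterministic, so that $\E[(Y_{i,s}-p_s)g(V_k)]=0$.
Summing over $k$ shows that each term of the first sum is at most $\kappa\eps p$ in
absolute value.
\end{pf}

The next lemma is the version of Allard's argument that we need. It uses one classical
fact, a case of the Mihlin--H\"ormander theorem \cite[Theorem 5.2.7]{Gra}. Let $\|\cdot\|$
be the Euclidean norm, and let $\mathcal R_{st}$ be the operator on $\mathbb L^2(\R^q)$
with Fourier multiplier $\xi_s\xi_t/\|\xi\|^2$. Then
\begin{equation}\label{weak}
\mathrm{Leb}\{|\mathcal R_{st}F|>z\}\leq\kappa(q)\|F\|_1/z
\qquad(F\in\mathbb L^1\cap\mathbb L^2,\ z>0).
\end{equation}
\begin{lemma}\label{allard}
Let $0<\eps\leq1/2$. Let $u$ be a probability density on $\R^q$ with
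$\int\|x\|^2u(x)dx\leq K$ and
$$
\Big|\int u\,\partial_sG\Big|\leq K\big(\|G\|_\infty+\eps\max_t\|\partial_tG\|_\infty\big)
\qquad(1\leq s\leq q,\ G\in C_c^\infty(\R^q)).
$$
Then $\|u-u(\cdot-y)\|_1\leq\kappa(\eps\log(1/\eps)+|y|/\eps)$ for all $y\in\R^q$, where
$\kappa$ depends only on $q$ and $K$.
\end{lemma}
\begin{pf}{Lemma \ref{allard}}
Embed $C_c^\infty$ in $C_0(\R^q)^{q+1}$ by
$G\mapsto(G,\eps\partial_1G,\dots,\eps\partial_qG)$. The Hahn--Banach and Riesz
representation theorems provide signed measures $F_s$ and $F_{st}$, of total variation at
most $\kappa$ and $\kappa\eps$ respectively, such that
\begin{equation}\label{div}
\partial_su=F_s+\sum_t\partial_tF_{st}
\end{equation}
in the sense of distributions. Let $\phi_\tau$ be the Gaussian density with Fourier
transform $e^{-\tau\|\xi\|^2}$. Convolution with $\phi_\tau$, $\tau\leq1$, preserves
(\ref{div}) and the bounds on the measures, and adds at most $2q$ to the second moment.
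Since $u*\phi_\tau\to u$ in $\mathbb L^1$ as $\tau\to0$, we may assume that $u$, $F_s$ and
$F_{st}$ are functions in $\mathbb L^1\cap\mathbb L^2$.

Put $\bar u=u*\phi_{\eps^2}$. Take Fourier transforms in (\ref{div}), multiply by
$-\mathrm i\xi_s(1-e^{-\eps^2\|\xi\|^2})/\|\xi\|^2$ and sum over $s$. This gives
$u-\bar u=v+w$, where
$$
v=-\sum_s\int_0^{\eps^2}(\partial_s\phi_\tau)*F_s\,d\tau,\qquad
w=\sum_{s,t}\mathcal R_{st}(F_{st}-F_{st}*\phi_{\eps^2}).
$$
As $\|\partial_s\phi_\tau\|_1\leq\kappa\tau^{-1/2}$, we have $\|v\|_1\leq\kappa\eps$. By
(\ref{weak}), $\mathrm{Leb}\{|w|>z\}\leq\kappa\eps/z$. Because $u\geq0$,
$$
(\bar u-u)_+\leq|v|+\min(\bar u,|w|).
$$
Let $O$ be the ball of radius $1/\eps$ centred at the origin. By Chebyshev's inequality,
the integral of $\bar u$ outside $O$ is at most $\kappa\eps^2$. Also
$\bar u\leq\eps^{-q}$, so that
$$
\int_O\min(\bar u,|w|)\leq\eps^{q+1}\mathrm{Leb}(O)
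+\int_{\eps^{q+1}}^{\eps^{-q}}\frac{\kappa\eps}{z}\,dz\leq\kappa\eps\log(1/\eps).
$$
Both $u$ and $\bar u$ have integral one, hence
$\|u-\bar u\|_1=2\int(\bar u-u)_+\leq\kappa\eps\log(1/\eps)$. It remains to note that
$\|\bar u-\bar u(\cdot-y)\|_1\leq\|\phi_{\eps^2}-\phi_{\eps^2}(\cdot-y)\|_1
\leq\kappa|y|/\eps$.
\end{pf}

\begin{lemma}\label{poisson}
Let $\lambda=\lambda_1+\dots+\lambda_q>0$ with $\min_s\lambda_s\geq c_0\lambda$, $c_0>0$,
and let $0<\eps\leq1/2$. Let $W$ be a square integrable random vector in $\N^q$ such that
\begin{equation}\label{hyp}
\big|\E[W_sg(W)-\lambda_sg(W+e_s)]\big|\leq K\eps\lambda L(g)
\end{equation}
for all $s$ and all $g$ with $L(g)<\infty$. If $\Pi$ has independent Poisson coordinates
with means $\lambda_s$, then $\tv(W,\Pi)\leq\kappa\eps\log(1/\eps)$, where $\kappa$
depends only on $q$, $c_0$ and $K$.
\end{lemma}
\begin{pf}{Lemma \ref{poisson}}
{\em Step 1: small translations.} We claim that
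\begin{equation}\label{shift}
\tv(W,W+z)\leq\kappa\eps\log(1/\eps)\qquad
\text{for }z\in\Z^q,\ |z|\leq2\eps^2\sqrt\lambda .
\end{equation}
We may suppose $z\neq0$, and then $\lambda\geq1$. Taking $g(w)=w_s-\lambda_s$ in
(\ref{hyp}) gives $\E(W_s-\lambda_s)^2\leq\kappa\lambda$. Let $U$ be uniform on $[0,1)^q$
and independent of $W$, let $\vec\lambda=(\lambda_s)_s$, and let $u$ be the density of
$(W+U-\vec\lambda)/\sqrt\lambda$. Its second moment is at most $\kappa$. Given $s$ and
$G\in C_c^\infty$, set
$$
g(w)=\E\,G\big((w+U-U_se_s-\vec\lambda)/\sqrt\lambda\big).
$$
Then $\|g\|_\infty\leq\|G\|_\infty$ and
$L(g)\leq\lambda^{-1/2}\max_t\|\partial_tG\|_\infty$. Integration in the variable $U_s$
shows that $\int u\,\partial_sG=\sqrt\lambda\,\E\nabla_sg(W)$. By (\ref{hyp}),
\begin{align*}
\lambda_s|\E\nabla_sg(W)|&\leq|\E[(W_s-\lambda_s)g(W)]|+K\eps\lambda L(g)\\
&\leq\kappa\sqrt\lambda\,\big(\|G\|_\infty+\eps\max_t\|\partial_tG\|_\infty\big).
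\end{align*}
Thus Lemma \ref{allard} applies to $u$. Since
$2\tv(W,W+z)=\|u-u(\cdot-z/\sqrt\lambda)\|_1$, (\ref{shift}) follows. It holds for $\Pi$ as
well, because the left side of (\ref{hyp}) vanishes for $\Pi$.

{\em Step 2: smoothing.} If $Z,Z'$ are independent random vectors in $\Z^q$ and
$|H|\leq1$, summation by parts gives
\begin{equation}\label{smooth}
|\E\,\nabla_s\nabla_tH(w+Z+Z')|\leq4\,\tv(Z,Z+e_s)\,\tv(Z',Z'+e_t).
\end{equation}
Let $J=\lceil\eps^2\sqrt\lambda\rceil$ and take $Z,Z'$ uniform on $\{0,\dots,J-1\}^q$, so
that $|Z+Z'|\leq2\eps^2\sqrt\lambda$. For $C\subset\Z^q$ put $h(w)=\P(w+Z+Z'\in C)$. By
(\ref{smooth}) and (\ref{shift}),
\begin{gather}
\|\nabla_s\nabla_th\|_\infty\leq4J^{-2}\leq4\eps^{-4}\lambda^{-1},\label{hess}\\
|\P(W\in C)-\P(\Pi\in C)|\leq|\E h(W)-\E h(\Pi)|+\kappa\eps\log(1/\eps).\label{red}
\end{gather}

{\em Step 3: interpolation.} As in \cite{Bar}, we use the immigration--death semigroup.
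For $w\in\N^q$ let $P_\tau h(w)=\E h(\xi+\xi')$, where all coordinates of $\xi$ and $\xi'$
are independent, $\xi_s$ is binomial with parameters $(w_s,e^{-\tau})$, and $\xi'_s$ is
Poisson with mean $\lambda_s(1-e^{-\tau})$. Then $P_0h=h$, $P_\tau h(w)\to\E h(\Pi)$ as
$\tau\to\infty$, $\nabla_sP_\tau=e^{-\tau}P_\tau\nabla_s$, and
$$
\partial_\tau P_\tau h(w)=\sum_s\big(\lambda_sg_{s,\tau}(w+e_s)-w_sg_{s,\tau}(w)\big),
\qquad g_{s,\tau}(w)=(\nabla_sP_\tau h)\big((w-e_s)_+\big).
$$
The positive part is taken coordinatewise, so $g_{s,\tau}$ is defined on $\Z^q$, and
$L(g_{s,\tau})\leq e^{-2\tau}\max_t\|P_\tau\nabla_s\nabla_th\|_\infty$.

A Poisson variable $N$ with mean $v$ satisfies $2\tv(N,N+1)=\E|1-N/v|\leq v^{-1/2}$. Write
$\xi'$ as a sum of two i.i.d.\ Poisson vectors and apply (\ref{smooth}) conditionally on
$\xi$. Together with (\ref{hess}), this gives
$$
L(g_{s,\tau})\leq\kappa\lambda^{-1}e^{-2\tau}\min\{\eps^{-4},(1-e^{-\tau})^{-1}\}.
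$$
Integrating (\ref{hyp}) over $\tau$ and substituting $y=1-e^{-\tau}$, we find
$$
|\E h(W)-\E h(\Pi)|\leq\kappa\eps\int_0^1\min\{\eps^{-4},y^{-1}\}\,dy
\leq\kappa\eps\log(1/\eps).
$$
In view of (\ref{red}), the lemma follows.
\end{pf}

\begin{pf}{Proposition \ref{bound}}
Lemma \ref{stein} verifies the hypothesis of Lemma \ref{poisson}, with $K$ depending only
on $d$ and $q$.
\end{pf}

\begin{pf}{Theorem \ref{main}}
Take $q=2r$ and $B_s=A_{n,s}$, and add an index $n$ to $p_s$, $p$, $\delta$ and $\Delta$.
The bins $A_{n,2l-1}$ and $A_{n,2l}$ lie within distance $2b_n$ of $x_l$. So \textbf{(A0)}
gives
\begin{equation}\label{leb}
p_{n,s}/b_n\to f(x_l)>0\qquad(s=2l-1,\,2l).
\end{equation}
In particular $p_n$ is of order $b_n$, and one constant $c_0$ serves for all large $n$. We
now check that
\begin{equation}\label{inf}
\inf_M\Delta_n(M)\to0 .
\end{equation}
In case $ii)$ we use $\delta_n(m)\leq\rho_{1,\infty}(m)$. For fixed $K$, \textbf{(B3)} gives
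$$
\limsup_n\Delta_n(2^K)\leq\sum_{k\geq K}2^{kd/2}\rho_{1,\infty}(2^k).
$$
By (\ref{new}) and the monotonicity of $\rho_{1,\infty}$, this is the tail of a convergent
series, and (\ref{inf}) follows.

In case $i)$, the variable $\P(X_0\in A_{n,s}\,|\,\G_{0,m})-p_{n,s}$ is bounded by $1$ and
has $\mathbb L^1$ norm at most $2\alpha_{1,\infty}(m)$. Hence
$\delta_n(m)^2\leq2\alpha_{1,\infty}(m)/p_n$. With
$\omega(M)=\sup_{m\geq M}m^{2d}\alpha_{1,\infty}(m)$, \textbf{(A3)} gives
$$
\Delta_n(M)\leq\kappa M^db_n+\kappa\big(\omega(M)/(M^db_n)\big)^{1/2}.
$$
For $t>0$ and $M=\lceil(t/b_n)^{1/d}\rceil$, the right side tends to $\kappa t$. As $t$ is
arbitrary, (\ref{inf}) holds again.

Proposition \ref{bound} and (\ref{inf}) show that $D_n\to0$. Next, $T_n$ is an affine
function of $W_n(\Lambda_n)$. Let $T_n'$ be the same function of $\Pi_n(\Lambda_n)$, so
that $\tv(T_n,T'_n)\leq D_n$. The coordinates of $T_n'$ are independent. The $l$-th one is
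a linear combination of two independent standardized Poisson variables whose parameters
are of order $|\Lambda_n|b_n$. With $a=a_n(x_l)$, its variance is
\begin{equation}\label{var}
\frac{a^2p_{n,2l-1}+(1-a)^2p_{n,2l}}{(a^2+(1-a)^2)\,b_nf(x_l)},
\end{equation}
which tends to $1$ by (\ref{leb}). Under \textbf{(A2)}, $T'_n$ therefore converges in law to
$\mathcal N(0,\mathrm{Id})$, and so does $T_n$. Finally, by Lemma \ref{cov} and
(\ref{inf}), the covariance matrices of $W_n(\Lambda_n)$ and $\Pi_n(\Lambda_n)$ differ by
$o(|\Lambda_n|b_n)$. Hence $|\Lambda_n|b_n\V(f_n(x_l))$ differs from (\ref{var}) by $o(1)$.
\end{pf}

\begin{pf}{Proposition \ref{nec}}
Sufficiency is part of Theorem \ref{main}. If \textbf{(B3)} fails, there are $j\neq0$ and
$c>0$ with $\P(X_0\in A_n,X_j\in A_n)\geq cp_n$ along a subsequence, to which we restrict
ourselves. Fix $t\in(0,1)$ and choose cubes $C_n$ with $|C_n|p_n\to t$. Let
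$S=|W_n(C_n)|_1$, and let $N$ be the number of sites $i$ such that $i,i+j\in C_n$ and
$X_i,X_{i+j}\in A_n$. Then $N\leq S\ind{S\geq2}$ and $\liminf\E N\geq ct$.

By (\ref{new}), $\Delta_n(1)$ is bounded. So Lemma \ref{cov} gives
$\limsup\E S^2\leq\kappa t$, with $\kappa$ independent of $t$. The Cauchy--Schwarz
inequality yields $\liminf\P(S\geq2)\geq c^2t/\kappa$. On the other hand, $D_n\to0$ would
imply $\P(S\geq2)\to1-(1+t)e^{-t}\leq t^2/2$. These bounds are incompatible for small $t$.
\end{pf}

The lower bounds come from a single construction, in which some of the observations near
zero occur in distant pairs. Let $1=\beta_0>\beta_1>\beta_2>\cdots$ tend to zero, with
$\beta_1\leq1/2$. For $\ell\geq1$ put
$$
\mu_\ell=\log\frac{1-\beta_{\ell+1}}{1-\beta_\ell},\qquad\text{so that}\qquad
\beta_\ell-\beta_{\ell+1}\leq\mu_\ell\leq2(\beta_\ell-\beta_{\ell+1}).
$$
Let $c_\ell:\Z^d\to[0,\infty)$ be even and finitely supported, with $c_\ell(0)=0$ and
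$\gamma_\ell:=\sum_jc_\ell(j)\leq1/2$. Take independent Poisson variables $\zeta_i^\ell$
with mean $(1-\gamma_\ell)\mu_\ell$, indexed by the sites, and $\eta^\ell_{\{i,j\}}$ with
mean $\mu_\ell c_\ell(j-i)$, indexed by the unordered pairs of distinct sites. Then
$$
Q_i^\ell=\zeta_i^\ell+\sum_{j\neq i}\eta^\ell_{\{i,j\}}
$$
is Poisson with mean $\mu_\ell$. Let $H_i$ be the largest $\ell$ with $Q_i^\ell>0$, and
$H_i=0$ if there is none. It is a.s.\ finite and $\P(H_i\geq\ell)=\beta_\ell$. Using
further independent uniform variables $U_i$, let $X_i$ be uniform on
$\{x:\beta_{H_i+1}\leq|x|<\beta_{H_i}\}$ given $H_i$. Then $X_i$ is uniform on $[-1,1]$.
Attaching each pair to its lexicographically smaller site exhibits $(X_i)$ as a
translation equivariant function of an i.i.d.\ field. It is therefore stationary and
ergodic.

\begin{lemma}\label{field}
For $j\neq0$, the vector $(X_0,X_j)$ has a density which is at most
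$1+\sup_\ell c_\ell(j)/\mu_\ell$. For $m\geq1$,
$$
\rho_{1,\infty}(m)^2\leq2\sup_\ell\sum_{|j|\geq m}c_\ell(j)^2 .
$$
\end{lemma}
\begin{pf}{Lemma \ref{field}}
Put $\mu_0=1$. The variables $Q_0^\ell$ and $Q_j^\ell$ share only the summand
$\eta^\ell_{\{0,j\}}$, and different levels are independent. Hence
$\P(H_0=\ell,H_j=\ell')$ is at most $\mu_\ell^2+\mu_\ell c_\ell(j)$ if $\ell=\ell'\geq1$,
and at most $\mu_\ell\mu_{\ell'}$ otherwise. The set
$\{\beta_{\ell+1}\leq|x|<\beta_\ell\}$ has length at least $\mu_\ell$ for every
$\ell\geq0$. This proves the first assertion.

For the second we use the Cs\'aki--Fischer theorem (see \cite[Section 5]{Br05}): if the
$\sigma$-algebras $\mathcal U_\ell\vee\mathcal V_\ell$ are independent, then
$\rho(\bigvee_\ell\mathcal U_\ell,\bigvee_\ell\mathcal V_\ell)
=\sup_\ell\rho(\mathcal U_\ell,\mathcal V_\ell)$. Take $\mathcal U_0=\sigma(U_0)$ and
$\mathcal V_0=\sigma(U_j:|j|\geq m)$, which are independent. For $\ell\geq1$ take
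$\mathcal U_\ell=\sigma(\ind{Q_0^\ell=0})$ and
$\mathcal V_\ell=\sigma(Q_j^\ell:|j|\geq m)$. It suffices to bound
$\rho(\mathcal U_\ell,\mathcal V_\ell)$ for one $\ell\geq1$, which we drop from the
notation.

Let $V=(V_j)_{|j|\geq m}$, where $V_j=\zeta_j+\eta_{\{0,j\}}$. The $Q_j$ with $|j|\geq m$
are functions of $V$ and of the variables attached to pairs not containing $0$. The latter
are independent of $(Q_0,V)$. Therefore
$$
\rho(\mathcal U,\mathcal V)^2\leq\frac{\V(\P(Q_0=0\,|\,V))}{e^{-\mu}(1-e^{-\mu})}.
$$
Given $V$, the $\eta_{\{0,j\}}$ with $|j|\geq m$ are independent binomial variables with
parameters $V_j$ and $\pi_j=c(j)/(1-\gamma+c(j))\leq2c(j)$. So $\P(Q_0=0\,|\,V)$ is a
constant multiple of $\prod_{|j|\geq m}(1-\pi_j)^{V_j}$, and its mean is $e^{-\mu}$. The
$V_j$ are independent Poisson variables with $\pi_j\E V_j=\mu c(j)$, whence
$$
\E\big[(1-\pi_j)^{2V_j}\big]=e^{\mu c(j)\pi_j}\big(\E\big[(1-\pi_j)^{V_j}\big]\big)^2 .
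$$
With $S=\sum_{|j|\geq m}c(j)\pi_j\leq1$, the ratio above thus equals
$(e^{\mu S}-1)/(e^\mu-1)$. By convexity it is at most $S\leq2\sum_{|j|\geq m}c(j)^2$.
\end{pf}

We shall need three facts about the counts of this field. Let $(C_\ell)$ be cubes such
that the radius of the support of $c_\ell$, divided by the side of $C_\ell$, tends to
zero. Put
$$
N_\ell=\sum_{i\in C_\ell}\ind{|X_i|<\beta_\ell},\qquad
N'_\ell=\sum_{i\in C_\ell}\ind{Q_i^\ell>0},\qquad
N''_\ell=\sum_{i\in C_\ell}Q_i^\ell .
$$
First, the summands of $N_\ell$ and $N_\ell'$ can differ only when $H_i>\ell$, so
\begin{equation}\label{f1}
\E|N_\ell-N'_\ell|\leq|C_\ell|\beta_{\ell+1}.
\end{equation}
Second, separate the pairs contained in $C_\ell$ from the other Poisson variables entering
$N''_\ell$. This gives $N''_\ell=Z_1+2Z_2$, where $Z_1,Z_2$ are independent Poisson
variables whose means $u_\ell,v_\ell$ satisfy
\begin{equation}\label{f2}
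u_\ell+2v_\ell=\mu_\ell|C_\ell|,\qquad
2v_\ell=\mu_\ell\sum_{i,j\in C_\ell}c_\ell(j-i)\sim\gamma_\ell\mu_\ell|C_\ell| .
\end{equation}
Third, recall the Poincar\'e inequality $\V(F(\xi))\leq\sum_e\E\xi_e\;\E(\nabla_eF(\xi))^2$,
valid for a finite family $\xi=(\xi_e)$ of independent Poisson variables and $F(\xi)$
square integrable \cite[Theorem 18.7]{LP}. We apply it to
$N''_\ell-N'_\ell=\sum_{i\in C_\ell}(Q_i^\ell-1)_+$. Adding $1$ to one of the underlying
variables changes this sum by a sum of at most two indicators $\ind{Q_i^\ell>0}$. This
change has second moment at most $4\mu_\ell$. Hence
\begin{equation}\label{f3}
\V(N''_\ell-N'_\ell)\leq4\mu_\ell(u_\ell+v_\ell)\leq4\mu_\ell^2|C_\ell| .
\end{equation}

\begin{pf}{Theorem \ref{sharp}}
For $k\geq0$ let $E_k=\{j\in\Z^d:2^k\leq|j|<2^{k+1}\}$ and $r_k=R(2^{k+1})-R(2^{k+2})$.
Define $c^*(0)=0$ and $c^*(j)=\frac12r_k|E_k|^{-1/2}$ for $j\in E_k$. If
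$2^h\leq m<2^{h+1}$, then
\begin{equation}\label{tail}
\sum_{|j|\geq m}c^*(j)^2\leq\frac14\sum_{k\geq h}r_k^2\leq\frac14R(2^{h+1})^2
\leq\frac14R(m)^2 .
\end{equation}
Since $|E_k|\geq2^{kd}$, we also have
$$
\sum_{m\geq2}m^{d/2-1}R(m)\leq\kappa\sum_{h\geq0}2^{hd/2}\sum_{k\geq h}r_k
\leq\kappa\sum_{k\geq0}2^{kd/2}r_k\leq\kappa\sum_jc^*(j),
$$
so $\sum_jc^*(j)=\infty$. Choose $L_\ell$ such that $c^*$ has mass at least $1/2$ on
$\{\ell\leq|j|\leq L_\ell\}$. Let $c_\ell\leq c^*$ be the multiple of the restriction of
$c^*$ to this set which has mass $\gamma_\ell=1/2$.

Now choose $n_1<n_2<\cdots$ inductively, with $\beta_\ell=b_{n_\ell}$ and
$C_\ell=\Lambda_{n_\ell}$, so that $(\beta_\ell)$ decreases strictly, $\beta_1\leq1/2$, the
side of $C_\ell$ is at least $\ell L_\ell$, and $|C_\ell|\beta_{\ell+1}\leq1/\ell$. Consider
the associated field. Each $j$ lies in the support of finitely many $c_\ell$, so Lemma
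\ref{field} and (\ref{tail}) give $a)$ and $b)$.

At $x_1=0$ the two bins are $[-b_n,0)$ and $[0,b_n)$, and $a_n(0)=\sigma_n(0)=1/2$. Thus,
almost surely,
$$
T_{n_\ell}=(N_\ell-\E N_\ell)/(|C_\ell|\beta_\ell)^{1/2}.
$$
By \textbf{(A2)}, $|C_\ell|\beta_\ell\to\infty$. Hence $\beta_{\ell+1}/\beta_\ell\to0$ and
$\mu_\ell\sim\beta_\ell$. By (\ref{f1}) and (\ref{f3}), replacing $N_\ell$ by $N''_\ell$ in
the last display changes it by a term which tends to zero in $\mathbb L^1$. By (\ref{f2}),
$u_\ell$ and $v_\ell$ tend to infinity and
$\V(N''_\ell)=u_\ell+4v_\ell\sim\frac32|C_\ell|\beta_\ell$. This proves $c)$.

For the last assertion, use one fair coin to choose between this field and an i.i.d.\
field which is uniform on $[-1,1]$. Property $a)$ is preserved. The two fields have the
same marginal law, so a centred square integrable function $\varphi(X_0)$ is centred under
each of them. Conditioning also on the coin then gives
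$\|\E(\varphi(X_0)\,|\,\G_{0,m})\|_2\leq R(m)\|\varphi(X_0)\|_2$, which is $b)$. The limit
law of $T_{n_\ell}$ is now $\frac12\mathcal N(0,1)+\frac12\mathcal N(0,3/2)$, which is not
Gaussian.
\end{pf}

\begin{pf}{Theorem \ref{rate}}
$a)$ The assumptions give $\Delta_n(M)\leq\kappa(M^db_n+M^{d/2-\theta})$. For
$M=\lceil b_n^{-2/(2\theta+d)}\rceil$ both terms are $O(b_n^\chi)$, and Proposition
\ref{bound} gives the bound on $D_n$. If $f$ is Lipschitz near $x_l$, then (\ref{var})
equals $1+O(b_n)$. By the Berry--Esseen theorem, a standardized Poisson variable with
parameter $v$ is within Kolmogorov distance $\kappa v^{-1/2}$ of $\mathcal N(0,1)$. This
distance is scale invariant and subadditive for sums of independent variables. As the
coordinates of $T'_n$ are independent, its distribution function is uniformly within
$O((|\Lambda_n|b_n)^{-1/2}+b_n)$ of that of $\mathcal N(0,\mathrm{Id})$. We conclude with
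$\tv(T_n,T'_n)\leq D_n$.

$b)$ Choose a subsequence $\beta_\ell=b_{n_\ell}$ with $\beta_{\ell+1}\leq\beta_\ell^2$ for
$\ell\geq1$, and set
$$
m_\ell=\lceil\beta_\ell^{-2/(2\theta+d)}\rceil,\qquad
c_\ell(j)=\beta_\ell\ind{0<|j|\leq m_\ell}.
$$
Then $\gamma_\ell$ is of exact order $\beta_\ell^\chi$. We take $\beta_1\leq1/2$ so small
that $\gamma_\ell\leq1/2$ for all $\ell$. Since $\mu_\ell\geq\beta_\ell/2$, Lemma
\ref{field} bounds all the joint densities by $3$, and \textbf{(A3)} holds. The sum
$\sum_{|j|\geq m}c_\ell(j)^2$ vanishes for $m>m_\ell$. For $m\leq m_\ell$ it is at most
$\kappa m_\ell^d\beta_\ell^2\leq\kappa m^{-2\theta}$. Hence
$\rho_{1,\infty}(m)=O(m^{-\theta})$.

Let $C_\ell$ be a cube with $\lceil\beta_\ell^{-1/d}\rceil$ sites on each side. Then
$|C_\ell|\beta_\ell\to1$, and $m_\ell$ is negligible compared with the side because
$\theta>d/2$. Since $\mu_\ell=\beta_\ell+O(\beta_\ell^2)$, (\ref{f1}) and (\ref{f2}) give
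$$
\P(N_\ell=0)=e^{-u_\ell-v_\ell}+O(\beta_\ell)
=e^{-|C_\ell|\beta_\ell+v_\ell}+O(\beta_\ell),\qquad v_\ell\sim\gamma_\ell/2 .
$$
The left side is the probability that $W_{n_\ell}(C_\ell)=0$, whereas
$\Pi_{n_\ell}(C_\ell)=0$ with probability $e^{-|C_\ell|\beta_\ell}$. As $\chi<1$, we have
$\beta_\ell=o(\gamma_\ell)$. Therefore $D_{n_\ell}\geq((2e)^{-1}+o(1))\gamma_\ell$, which
proves $b)$.
\end{pf}

\end{document}
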